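\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of Gradient Alignment\\ in Certified Robustness for Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing certifies a prediction by examining the worst base function that matches a few measured statistics. For bounded regressors with a given mean, variance bound and gradient, the main theorem of Zhang and Frank says that the worst perturbation is parallel to the gradient and that the worst function is univariate. We prove this theorem with one reflection and one conditional expectation. The argument replaces their chain of projections and closes a gap in its last step. It covers the whole perturbation ball, gives existence and uniqueness of the worst-case function, and determines the sign of the perturbation for upward and for downward shifts.
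\end{abstract}

\section{Introduction}

A small change to the input of a neural network can cause a large change in its output. Randomized smoothing limits this effect by averaging the network over Gaussian noise \citep{cohen}. A certificate for the averaged model must hold for every admissible perturbation and every base function consistent with what has been measured. This optimization over functions of many variables is useful in practice only when it can be reduced to something much smaller.

\citet{zf} give such a reduction for regression. They constrain the range, mean and variance of the base function, together with the gradient $G$ of its smoothed version. Their Alignment and Reduction theorem (Theorem~5.5, stated formally as Theorem~H.1 and Proposition~H.2) asserts that one need only consider perturbations parallel to $G$ and functions of the coordinate along $G$.

Their proof establishes rotation invariance, projects onto a plane, changes coordinates, projects onto a line, and bounds the residual by the Cauchy--Schwarz inequality. A third projection gives the univariate problem. The decisive comparison rests on the claim that the objective benefits from a larger correlation between the function and the noise. Under a variance constraint this claim can fail. Indeed, the inequalities derived up to that point do not imply the conclusion (Appendix~\ref{app:gap}).

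In this work, we give a complete proof that is also shorter. We condition once, on a Gaussian variable that equals the gradient coordinate on a suitable event and the perturbation coordinate elsewhere. One identity shows that this choice meets the gradient constraint exactly and does not lower the objective. We need no Lagrange multipliers, no formula for the optimizer, and no case distinction on whether the variance constraint is active. The full proof is in Appendix~\ref{app:proofs}.

\section{Related Work}

\paragraph{Smoothing certificates with additional statistics.}
\citet{levine} and \citet{mohapatra} obtain tight certificates for bounded functions from the mean and gradient. This is the special case of our problem in which the variance constraint is vacuous. The former identify a slab as the worst case and obtain a bound that is monotone in the gradient norm. The latter use a generalized Neyman--Pearson lemma and show that robustness is monotone in the angle to the gradient. \citet{kumar} constrain the distribution of the output but not the gradient, and their worst case sorts the output values along the perturbation. For the problem with all four constraints, the only earlier argument we know is that of \citet{zf}. We keep their formulation and their use of conditional expectation with Jensen's inequality. What changes is the variable on which we condition.

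\paragraph{Two-point rearrangement.}
Sorting the values of a function at pairs of mirror-image points is a classical operation known as polarization \citep{wolontis,bt,bs}; see \citet{burchard} for an introduction. Our identity \eqref{eq:pair} is the usual computation behind its Hardy--Littlewood inequality. Our contribution is to apply it to the mirror that exchanges the gradient and the perturbation, and to stop sorting when the gradient constraint is met.

\section{Preliminaries}

\paragraph{Notation and Setup}
A bounded Borel function $f:\R^d\to\R$ has the smoothed version $g(x)=\E[f(x+\sigma X)]$, where $X\sim\cN(0,I_d)$. We take the nominal input to be $z=0$ and the noise level to be $\sigma=1$. The general case follows from the substitution $x\mapsto(x-z)/\sigma$, which replaces a radius $R$ by $R/\sigma$ and a gradient $G$ by $\sigma G$. Differentiating the Gaussian density gives $\nabla g(0)=\E[f(X)X]$. Throughout, $N\sim\cN(0,1)$ and $\|\cdot\|$ is the Euclidean norm.

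\paragraph{Threat Model and Certification Goal}
Fix $R>0$. An adversary picks $\delta$ with $\|\delta\|\le R$, and we wish to bound the shift
\[
\Delta(f,\delta)=\E[f(X+\delta)]-\E[f(X)].
\]
The Gaussian likelihood ratio gives, for any unit vector $v$ in any dimension,
\begin{equation}\label{eq:lr}
\E[f(X+Rv)]=\E[f(X)L(v^\top X)],\qquad L(t)=e^{Rt-R^2/2}.
\end{equation}

\section{Certification via Worst-Case Analysis}

\subsection{Constraint Specifications}

Fix $M,C>0$, $E\in\R$ and $G\in\R^d$. Write $G=su$, where $s=\|G\|$ and $u$ is a unit vector, chosen arbitrarily if $G=0$. The feasible functions and their univariate counterparts are
\begin{align*}
\cF&=\bigl\{f:\R^d\to[-M,M]\ :\ \E[f(X)]=E,\ \ \E[(f(X)-E)^2]\le C,\ \ \E[f(X)X]=G\bigr\},\\
\cF_1&=\bigl\{\phi:\R\to[-M,M]\ :\ \E[\phi(N)]=E,\ \ \E[(\phi(N)-E)^2]\le C,\ \ \E[\phi(N)N]=s\bigr\}.
\end{align*}
We compare the largest shift over $\cF$ with the univariate value
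\begin{equation}\label{eq:W}
W(E)=\sup_{\phi\in\cF_1}\ \E[\phi(N+R)]-E.
\end{equation}

\subsection{Methodology: Switching Between Two Coordinates}

For a perturbation $\delta=Rv$, there are two natural ways to make $f$ univariate. Conditioning on $U=u^\top X$ preserves the gradient constraint but may reduce the shift. Conditioning on $V=v^\top X$ preserves the shift but may violate the gradient constraint. A reflection exchanges $U$ and $V$, so we may switch from one to the other on any mirror-symmetric event and still have a standard Gaussian. We choose the event so as to obtain both advantages.

\section{Worst Case Function}\label{sec:main}

\subsection{Warm-up: Conditioning on a Gaussian Variable}

We start by noting that the conditioning variable need not be a linear function of the noise.

\begin{proposition}[Conditioning]\label{prop:cond}
Let $f\in\cF$ and $Y=f(X)$. Let $T\sim\cN(0,1)$ be any variable on the same probability space with $\E[YT]=s$. Then some $\phi\in\cF_1$ satisfies $\E[\phi(N+R)]=\E[YL(T)]$.
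\end{proposition}

The function is given by $\phi(T)=\E[Y\mid T]$. By \eqref{eq:lr}, the choice $T=U$ settles the aligned perturbation $\delta=Ru$.

\subsection{Incorporating Misaligned Perturbations}

The next proposition supplies a suitable $T$ for every other direction.

\begin{proposition}[Switching]\label{prop:switch}
Let $X$ be a standard Gaussian vector, $f$ a bounded Borel function, and $u,v$ unit vectors. Put $Y=f(X)$, $U=u^\top X$ and $V=v^\top X$. If $\E[YU]\ge\E[YV]$, then there is a variable $T\sim\cN(0,1)$ with
\[
\E[YT]=\E[YU]\qquad\text{and}\qquad \E[YL(T)]\ge\E[YL(V)].
\]
The last inequality is strict if $\E[YU]>\E[YV]$.
\end{proposition}

\begin{proof}[Proof Sketch]
Pair each point with its image under the reflection that exchanges $u$ and $v$. On a pair where $Y$ and $V$ are oppositely ordered, replacing $V$ by $U$ increases both $\E[YV]$ and $\E[YL(V)]$. Doing so on all such pairs raises the first quantity to at least $\E[YU]$, so we can stop at equality. Appendix~\ref{app:switch} gives the proof.
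\end{proof}

\subsection{Alignment and Reduction}

Together, the two propositions show that every feasible shift is matched or exceeded by a univariate function. This yields the theorem.

\begin{theorem}[Alignment and Reduction]\label{thm:main}
Suppose $\cF$ is nonempty. Then \eqref{eq:W} has a maximizer $\phi^*$, the function $f^*(x)=\phi^*(u^\top x)$ belongs to $\cF$, and the following hold.
\begin{enumerate}
\item \textbf{Directional Alignment:} The pair $(f^*,Ru)$ maximizes $\Delta(f,\delta)$ over $f\in\cF$ and $\|\delta\|\le R$. If $G\ne0$, every maximizing pair has $\delta=Ru$.
\item \textbf{Dimensionality Reduction:} The maximum equals $W(E)$. Up to null sets, $f^*$ is the only maximizer of $\Delta(\cdot,Ru)$ in $\cF$.
\end{enumerate}
\end{theorem}

Theorem~H.1 of \citet{zf} maximizes over the sphere $\|\delta\|=R$ and places an optimal perturbation in $\{Ru,-Ru\}$, so it follows at once. Replacing $\phi$ by $\phi-E$ gives their Proposition~H.2. The additional shift $-R$ allowed there corresponds to $\delta=-Ru$ and cannot increase the value.

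Their Theorem~5.5 concerns the absolute shift, which we obtain by symmetry.

\begin{corollary}[Two-Sided Certificate]\label{cor:abs}
If $\cF$ is nonempty, then
\[
\max_{f\in\cF,\ \|\delta\|\le R}|\Delta(f,\delta)|=\max\{W(E),W(-E)\}.
\]
The largest upward shift is $W(E)$, attained at $Ru$, and the largest downward shift is $W(-E)$, attained at $-Ru$. In each case the worst-case function is unique up to null sets and depends only on $u^\top x$.
\end{corollary}

Both terms are needed (Appendix~\ref{app:sign}). For the absolute shift, the informal statement $\delta^*=RG/\|G\|$ of \citet{zf} must therefore be read up to sign, as in their formal statement. A two-sided certificate should solve the univariate problem for both $E$ and $-E$.

\section*{Impact Statement}

This work is theoretical. It makes the reduction behind an existing robustness certificate easier to verify. It treats the population statistics as given and makes no claim about estimating them from samples.

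\appendix
\bigskip
\noindent
Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:main}. Beyond basic integration, it uses one textbook fact: a closed, bounded, convex subset of a Hilbert space is weakly compact. Appendix~\ref{app:examples} contains two examples, neither of which is needed for the proofs.

\section{Proofs in Section~\ref{sec:main}}\label{app:proofs}

\subsection{Conditioning}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
Choose $\phi:\R\to[-M,M]$ with $\phi(T)=\E[Y\mid T]$. Jensen's inequality gives $\E[(\phi(T)-E)^2]\le\E[(Y-E)^2]\le C$. The tower property gives $\E[\phi(T)]=E$ and $\E[\phi(T)T]=s$, so $\phi\in\cF_1$. Together with \eqref{eq:lr}, it also gives $\E[\phi(N+R)]=\E[\phi(T)L(T)]=\E[YL(T)]$.
\end{proof}

\subsection{Switching}\label{app:switch}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
If $u=v$, take $T=V$. Otherwise let $\rho$ be the reflection across the hyperplane $(u-v)^\perp$, and set
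\[
Y'=f(\rho X),\qquad D=\tfrac12(Y-Y')(U-V).
\]
The substitution $X\mapsto\rho X$ preserves the law of $X$, exchanges $U$ with $V$ and $Y$ with $Y'$, and leaves $D$ and $\|X\|$ unchanged. Let $B$ be an event invariant under this substitution, and let $h$ be the identity or $L$. Averaging the left side below with its reflected copy gives
\begin{equation}\label{eq:pair}
\E\bigl[\one_B\,Y\,(h(U)-h(V))\bigr]=\tfrac12\,\E\bigl[\one_B\,(Y-Y')\,(h(U)-h(V))\bigr].
\end{equation}
In particular, $\E[D]=\E[YU]-\E[YV]\ge0$.

Now take $B=\{D>0,\ \|X\|<r\}$. As $r$ runs over $[0,\infty]$, the quantity $\E[\one_BD]$ moves from $0$ to $\E[\max(D,0)]\ge\E[D]$. It does so continuously, because $D$ is integrable and spheres have probability zero. Fix $r$ with $\E[\one_BD]=\E[D]$, and define
\[
T=\begin{cases}U&\text{on }B,\\ V&\text{off }B.\end{cases}
\]
By reflection, $\Prob(B,\,U\le t)=\Prob(B,\,V\le t)$ for all $t$. Hence $T$ has the same law as $V$, namely $\cN(0,1)$.

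The left side of \eqref{eq:pair} is $\E[Yh(T)]-\E[Yh(V)]$. When $h$ is the identity, the right side is $\E[\one_BD]=\E[YU]-\E[YV]$, so $\E[YT]=\E[YU]$. When $h=L$, the integrand on the right is positive on $B$, since $D>0$ there and $L$ is strictly increasing. Thus $\E[YL(T)]\ge\E[YL(V)]$. If $\E[D]>0$, then $\Prob(B)>0$ and this inequality is strict.
\end{proof}

\subsection{Alignment and Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (Upper bound).}
Let $f\in\cF$ and $\|\delta\|\le R$. Append to $X$ an independent standard Gaussian coordinate that $f$ ignores. Extend $u$ by a zero, and let
\[
v=\tfrac1R\bigl(\delta,\sqrt{R^2-\|\delta\|^2}\bigr),
\]
a unit vector in $\R^{d+1}$. With $Y,U,V$ as in Proposition~\ref{prop:switch}, we have $\E[YV]=G^\top\delta/R\le s=\E[YU]$. By \eqref{eq:lr} and the two propositions, there are $T$ and $\phi\in\cF_1$ with
\[
\E[f(X+\delta)]=\E[YL(V)]\le\E[YL(T)]=\E[\phi(N+R)].
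\]
Hence $\cF_1$ is nonempty and $\Delta(f,\delta)\le W(E)$. If $G\ne0$ and $\delta\ne Ru$, then $G^\top\delta/R<s$ and the inequality is strict.

\smallskip\noindent
\textbf{Step 2 (Attainment).}
The set $\cF_1$ is closed, bounded and convex in $L^2(\cN(0,1))$, hence weakly compact. The continuous linear functional $\phi\mapsto\E[\phi(N)L(N)]$ therefore has a maximizer $\phi^*$ on it. The component of $X$ orthogonal to $u$ is centered and independent of $u^\top X$, so $\E[f^*(X)X]=su=G$. The other constraints are inherited from $\phi^*$. Thus $f^*\in\cF$ and $\Delta(f^*,Ru)=W(E)$. This proves everything except the uniqueness of $f^*$.

\smallskip\noindent
\textbf{Step 3 (Uniqueness).}
Suppose two maximizers of $\Delta(\cdot,Ru)$ differ on a set of positive measure. Their average $f$ is a maximizer. By strict convexity its variance is less than $C$, and $|f|<M$ wherever the two differ. So there are $\varepsilon>0$ and a bounded set $A$ of positive measure on which $|f|\le M-\varepsilon$.

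On $A$, let $\eta$ be the residual of the least-squares fit of $L(u^\top x)$ by affine functions, under the Gaussian measure. Set $\eta=0$ off $A$. Then $\eta$ is bounded and $\E[\eta(X)]=0$, $\E[\eta(X)X]=0$. An affine function agrees with $L(u^\top x)$ at most twice on each line parallel to $u$, so
\[
\E[\eta(X)L(u^\top X)]=\E[\eta(X)^2]>0.
\]
For small $t>0$, the function $f+t\eta$ is thus feasible and has a larger shift, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:abs}]
The involution $f\mapsto\tilde f$, where $\tilde f(x)=-f(-x)$, preserves the range constraint, the variance and the gradient, and negates the mean. It satisfies $\Delta(\tilde f,-\delta)=-\Delta(f,\delta)$. Apply Theorem~\ref{thm:main} with mean $E$ and with mean $-E$.
\end{proof}

\section{Two Examples}\label{app:examples}

\subsection{Projection Along the Perturbation Is Not Enough}\label{app:gap}

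Let $\theta$ be the angle between $\delta$ and $G$. Step~4 in the proof of Theorem~H.1 of \citet{zf} produces a univariate function $l$ of mean zero with
\begin{equation}\label{eq:relaxed}
\E[l(N)N]=s\cos\theta,\qquad \E[l(N)^2]\le C-s^2\sin^2\theta,\qquad |l+E|\le M,
\end{equation}
and infers that $\theta=0$ is optimal. We show that these conditions allow a shift larger than $W(E)$.

Take $M=1$, $E=0$ and $\psi(t)=\max(-1,\min(t,1))$. Set $C=\E[\psi(N)^2]$ and $s=\E[\psi(N)N]\in(0,1)$. Every $\phi\in\cF_1$ satisfies
\[
\E[(\phi(N)-N)^2]\le C-2s+1=\E[(\psi(N)-N)^2].
\]
Since $\psi(t)$ is the unique point of $[-1,1]$ nearest to $t$, this forces $\phi=\psi$ almost everywhere. Hence $W(0)=\E[\psi(N+R)]$.

The functions $1,t,L(t)$ are linearly independent on $[-\frac12,\frac12]$. There is therefore a bounded $\eta$, supported on that interval, with
\[
\E[\eta(N)]=0,\qquad \E[\eta(N)N]=-1,\qquad \E[\eta(N)L(N)]=1.
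\]
For small $\varepsilon>0$, put $l=\psi+\varepsilon\eta$ and define $\theta$ by $s\cos\theta=s-\varepsilon$. Then $l$ has mean zero and satisfies the first and third conditions in \eqref{eq:relaxed}. Because $s<1$, it also satisfies the second:
\[
\E[l(N)^2]=C-2\varepsilon+O(\varepsilon^2)\le C-2s\varepsilon+\varepsilon^2=C-s^2\sin^2\theta.
\]
Yet $\E[l(N+R)]=W(0)+\varepsilon$. In particular, lowering the gradient norm can increase the worst-case shift. The monotonicity found by \citet{levine} does not persist under a variance constraint.

\subsection{Both Signs Are Needed}\label{app:sign}

Take $M=C=1$ and $c>0$, and let $E$ and $G$ be the mean and gradient of $f_0(x)=\operatorname{sign}(u^\top x+c)$. Then $G=2\Phi'(c)u$, where $\Phi$ is the standard normal distribution function. For $f\in\cF$, the variable $(f_0(X)-f(X))(u^\top X+c)$ is nonnegative and has mean zero, so $f=f_0$ almost everywhere. Since $\Phi'(c-t)>\Phi'(c+t)$ for $t>0$,
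\[
|\Delta(f_0,-Ru)|=2\bigl(\Phi(c)-\Phi(c-R)\bigr)>2\bigl(\Phi(c+R)-\Phi(c)\bigr)=|\Delta(f_0,Ru)|.
\]
The worst absolute shift thus occurs opposite to the gradient. For $c<0$ the inequality is reversed.

\end{document}
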